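# Parameterized Complexity of CTL: A Tractability Theorem That Peano Arithmetic Cannot Prove

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the satisfiability problem of computation tree logic CTL parameterized by the treedepth of the formula, where conjunctions and disjunctions have unbounded arity. For every fixed treedepth the problem is decidable in linear time. Our main result is that Peano arithmetic (PA) cannot prove this, even with "polynomial" in place of "linear". The reason is that the problem stays EXPTIME-hard when the treedepth grows as slowly as the inverse of the Hardy function at $\varepsilon_0$. Without any complexity assumption, the parameter dependence of every algorithm must therefore outgrow all functions that are provably total in PA. For satisfiability in terminating structures we give a fixed-parameter algorithm, and show that the existence of one is equivalent over PA to the Paris–Harrington theorem. The results hold for every operator fragment containing AU, EU, {AX, AG} or {AF, AG}.

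## 1 Introduction

Computation tree logic was introduced by Clarke and Emerson [6] as a specification language for concurrent programs. Deciding whether a specification is satisfiable is EXPTIME-complete [11, 12]. This remains so whenever the permitted operators include AU, EU, {AX, AG} or {AF, AG}. We call such operator sets *strong*. Up to duality of operators, all other fragments lie in PSPACE [19, 22].

Parameterized complexity asks whether the problem becomes easy when the formula has a simple structure. Lück, Meier and Schindler [20] considered pathwidth plus temporal depth. They found the AX-fragment to be fixed-parameter tractable and nearly all other temporal fragments to be W[1]-hard. Their algorithm applies Courcelle's theorem to a computable family of monadic second-order (MSO) sentences, one for each temporal depth. They proposed to extend this method by bounding the depth of models in terms of the whole parameter, and they asked about other parameters.

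In this work the parameter is the *treedepth* of the formula, with $\land$ and $\lor$ of unbounded arity. Bounding it bounds both pathwidth and temporal depth. For every fixed treedepth, satisfiable formulas have models of bounded size, and satisfiability is MSO-definable and hence decidable in linear time. For satisfiability in terminating structures, such as finite computation trees, we also compute the MSO sentences and obtain a fixed-parameter algorithm.

These upper bounds come from a well-quasi-ordering. Our main results show that, for every strong fragment, they have no elementary replacement:

- The running times, the lengths of the MSO sentences and the sizes of the models, as functions of the parameter, outgrow every function that is provably total in PA.
- The true statement "for every fixed treedepth, satisfiability is in P" is independent of PA.
- Over PA, fixed-parameter tractability in the terminating case is equivalent to the Paris–Harrington theorem.

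The proof builds a long Turing tape inside a formula of very small treedepth. Such a formula cannot link consecutive cells, as this would create a long path. We instead give the cells different *shapes*, namely the trees of a decreasing sequence of ordinals below $\varepsilon_0$. A model may move the head to any cell it has not yet visited, but a side branch of the model audits the move. The audit computes the shape of the correct cell and checks that the chosen cell contains it. Its work tape consists of the cells visited before, and its own head moves are audited in the same way. One fixed set of rules thus serves as many cells as the sequence has members.

*Related work.* The MSO approach to modal satisfiability is due to Praveen [26]. The classification of [20] was extended to further temporal logics in [21]. Conditional lower bounds of tower type on parameter dependence are known for model checking [13] and modal satisfiability [2]. Ding [10] showed that graphs of bounded treedepth are well-quasi-ordered. Depian et al. [9] used this to obtain a fixed-parameter algorithm for Strict NP, with a computable dependence for which they give no closed form. The ordinal $\varepsilon_0$ governs priority channel systems [15] and nested counter systems [3, 8]. There the trees grow during a run and the decision problem itself has enormous complexity. Here the trees are part of the input, and the problem is in EXPTIME. The independence results of Hartmanis and Hopcroft [17] concern machines built for the purpose. The unprovability of the graph minor theorem in strong theories [14] concerns a tool for proving tractability, whereas our result concerns the tractability statement itself.

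## 2 Preliminaries

### 2.1 Complexity Theory

A parameterized problem is in FPT if one algorithm decides it in time $f(k)\cdot|x|^{O(1)}$, where $k$ is the parameter of the input $x$ and $f$ is computable. Its *$k$-th slice* is its restriction to inputs with parameter at most $k$. Linear time refers to random access machines. We use that $\mathrm{DTIME}(2^{O(n)})$ equals alternating linear space [5].

### 2.2 Treedepth

An *elimination tree* of a connected graph is a rooted tree on its vertices such that every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least $k$ for which some elimination tree has at most $k$ vertices on each branch. A graph of treedepth $k$ has pathwidth less than $k$ and no path with $2^k$ vertices [24]. Having treedepth at most $k$ is effectively MSO-definable, and computing treedepth is fixed-parameter tractable.

We use two theorems of Courcelle [7]. First, an MSO sentence $\theta$ can be evaluated on structures of treewidth at most $k$ in linear time, with a constant that is primitive recursive in $|\theta|+k$. Second, given $\theta$ and $k$, it is decidable whether $\theta$ holds in all finite structures of treewidth at most $k$.

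### 2.3 Logic

A *Kripke structure* consists of a finite set of worlds, a total successor relation and a valuation. The CTL operators AX, EX, AF, EF, AG, EG, AU and EU have their usual semantics. For a set $T$ of operators, $\mathrm{CTL}(T)$ consists of the formulas built from propositions with $\lnot,\land,\lor$ and $T$. Its satisfiability problem is $\text{CTL-SAT}(T)$.

A *sink* is a world whose only successor is itself. A structure is *terminating* if every path reaches a sink. The *height* of a world is then the largest number of steps that a path from it takes to reach a sink. The problem $\text{CTL-SAT}^{\downarrow}(T)$ asks for a terminating model.

### 2.4 Ordinals and Arithmetic

An ordinal $\alpha<\varepsilon_0$ has a Cantor normal form $\omega^{\gamma_1}+\dots+\omega^{\gamma_m}$ with $\gamma_1\ge\dots\ge\gamma_m$. Its *tree* consists of a root with the trees of $\gamma_1,\dots,\gamma_m$ below it. We write $|\alpha|$ for the number of edges. Put $\omega_0=1$ and $\omega_{k+1}=\omega^{\omega_k}$. The trees of ordinals below $\omega_k$ have height at most $k$.

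A rooted tree *embeds* into another if some injection preserves the root and the parent relation. By induction on the height,

$$\text{if the tree of }\alpha\text{ embeds into the tree of }\beta,\text{ then }\alpha\le\beta.\tag{1}$$

Let $\alpha=\beta+\omega^\gamma$, where $\omega^\gamma$ is the last term of the normal form. Put $\alpha[y]=\beta$ if $\gamma=0$, put $\alpha[y]=\beta+\omega^\delta\cdot(y+1)$ if $\gamma=\delta+1$, and put $\alpha[y]=\beta+\omega^{\gamma[y]}$ otherwise. Then $\alpha[y]<\alpha$ and $|\alpha[y]|\le(y+1)|\alpha|$. For $k\ge1$ let

$$\beta_0=\omega_k,\qquad \beta_{i+1}=\beta_i[k+i],\qquad H(k)=\min\{i\mid\beta_i=0\}.\tag{2}$$

This is a standard version of the Hardy function at $\varepsilon_0$. Let $H^{-1}(n)=\min\{k\ge1\mid H(k)\ge n\}$.

A function is *provably total* if it is computed by a machine whose termination on all inputs is provable in PA. A function *outgrows PA* if it eventually exceeds every provably total function. The *Paris–Harrington theorem* (PH) states that for all $r,c,m$ there is an $N$ such that every $c$-colouring of the $r$-subsets of $\{1,\dots,N\}$ has a homogeneous set $Y$ with $|Y|\ge\max(m,\min Y)$. We use three classical facts.

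- **(F1)** $H$ is total and outgrows PA (Kreisel, Schwichtenberg, Wainer; see [4]).
- **(F2)** Over PA, the totality of $H$, PH, and the $\Sigma_1$-soundness of PA are equivalent. PA does not prove them [16, 18, 25].
- **(F3)** The theory $\mathrm{ACA}_0$ proves that the infinite Ramsey theorem for $r$-tuples implies the one for $(r+1)$-tuples, and hence proves it for each fixed $r$. It is conservative over PA [27]. The conservation theorem is provable in PA, by cut elimination.

## 3 Parameterized Complexity of CTL-SAT(T) under Treedepth

We represent a formula $\varphi$ by a relational structure $\mathcal A_\varphi$. It is an acyclic directed graph of *gates*, all reachable from a distinguished output gate. Each gate has a *kind*: proposition, $\lnot$, $\land$, $\lor$ or a CTL operator. There is one gate for each proposition. Arcs lead from a gate to its arguments. They have colour 1, except that the arc to the right argument of an until has colour 2. The parameter is the treedepth of the underlying undirected graph.

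In contrast to [20], $\land$ and $\lor$ may have any number of arguments. The empty cases give $\top$ and $\bot$. With bounded arity there would be only finitely many formulas of each treedepth, up to renaming. For a CNF formula our parameter is within 2 of the treedepth of the incidence graph.

Our upper bounds allow arbitrary sharing of subformulas. Our lower bounds use only syntax trees in which the occurrences of each proposition are identified.

**Theorem 1.** *Let $T$ be strong, and let $\Pi$ be $\text{CTL-SAT}(T)$ or $\text{CTL-SAT}^{\downarrow}(T)$, parameterized by treedepth.*

1. *For every $k$, the $k$-th slice of $\Pi$ is defined by an MSO sentence $\theta_k$ and is decidable in linear time. Its yes-instances have witnessing models with at most $s(k)$ worlds, for some function $s$. Moreover, $\text{CTL-SAT}^{\downarrow}(T)$ is in FPT.*
2. *$\Pi$ is EXPTIME-hard on formulas $\varphi$ of temporal depth two and treedepth $O(H^{-1}(|\varphi|))$.*
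3. *If an algorithm decides $\Pi$ in time $f(k)\cdot|\varphi|^{f(k)}$ with $f$ nondecreasing, then $f$ outgrows PA. So do $k\mapsto|\theta_k|$ and $s$, however they are chosen in (1.).*
4. *The sentence "every slice of $\Pi$ is in P" is independent of PA, although PA proves it for each individual slice. Over PA, the sentence "$\text{CTL-SAT}^{\downarrow}(T)$ is in FPT" is equivalent to PH.*

*Proof.* Corollary 5 and Lemma 6 give (1.). Corollaries 13 and 15 give (2.) and (3.). Lemmas 16 and 17 give (4.), together with (1.) and (F2). ∎

### Foldings and Families of MSO Sentences

A *folding* of $\varphi$ onto $\psi$ is a map $\pi$ from the gates of $\varphi$ to those of $\psi$ with two properties. It preserves kinds and the output. For each gate $g$ and each colour, it maps the arguments of $g$ of that colour *onto* those of $\pi(g)$.

**Lemma 2.** *Let $\pi$ fold $\varphi$ onto $\psi$, and let $K$ be a Kripke structure for $\psi$. Define $K'$ on the same worlds and transitions by making each proposition $p$ true where $\pi(p)$ is true in $K$. Then $K',w\models g$ iff $K,w\models\pi(g)$, for all gates $g$ and worlds $w$.*

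*Proof.* Use induction from the propositions. The truth set of a conjunction or disjunction depends only on the set of truth sets of its arguments. ∎

We show that foldings well-quasi-order the formulas of each treedepth. The argument is a finite-dimensional form of Nash-Williams' better-quasi-ordering method [23]. We give it in full because we later need to know which axioms it uses.

Let $[\mathbb N]^r$ be the set of increasing $r$-tuples, $r\ge1$. For a tuple $a$, obtain $a^-$ by deleting the last entry and $a^+$ by deleting the first. Note that $a^{-+}=a^{+-}$. A map $f$ from $[\mathbb N]^r$ to a quasi-order $Q$ is *bad* if $f(a^-)\not\le f(a^+)$ for all $a\in[\mathbb N]^{r+1}$. Call $Q$ *$r$-good* if there is no such map. Thus 1-good means well-quasi-ordered. An $(r+1)$-good order is $r$-good, since a bad $f$ gives the bad map $a\mapsto f(a^-)$.

For finite multisets $X,Y$ over $Q$, write $X\le_\forall Y$ if each element of $Y$ is above some element of $X$. Write $X\preceq Y$ if there is a surjection $\sigma\colon Y\to X$ with $\sigma(y)\le y$ for all $y$.

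**Lemma 3.**

1. *Finite sets under equality and $(\mathbb N,\le)$ are $r$-good.*
2. *The product of two $r$-good orders is $r$-good. So is the intersection of two $r$-good orders on the same set.*
3. *If $Q$ is $(r+1)$-good, then $\le_\forall$ is $r$-good.*
4. *If $Q$ is $(r+2)$-good, then $\preceq$ is $r$-good.*

*Proof.* (1.) By Ramsey's theorem, a map into a finite set is constant on the tuples from some infinite set. A bad map into $\mathbb N$ would give an infinite descent $f(0,\dots,r-1)>f(1,\dots,r)>\cdots$.

(2.) Colour $a\in[\mathbb N]^{r+1}$ by whether $f(a^-)\le f(a^+)$ holds in the first order. On an infinite homogeneous set the answer is yes, because that order is $r$-good. Apply the goodness of the second order on this set.

(3.) Let $f$ be bad. For $a\in[\mathbb N]^{r+1}$ choose $g(a)\in f(a^+)$ above no element of $f(a^-)$. For $b\in[\mathbb N]^{r+2}$ we have $g(b^-)\in f(b^{-+})$, while $g(b^+)$ is above no element of that multiset. So $g$ is bad, a contradiction.

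(4.) Write $X\sqsubseteq Y$ if there is an injection $\tau\colon X\to Y$ with $x\le\tau(x)$ for all $x$. Together, $X\sqsubseteq Y$ and $X\le_\forall Y$ imply $X\preceq Y$. By (2.) and (3.) it suffices to show that $\sqsubseteq$ is $r$-good.

Let $f$ be bad for $\sqsubseteq$. By Hall's theorem, each $a\in[\mathbb N]^{r+1}$ has a finite set $Z_a\subseteq Q$ whose upward closure ${\uparrow}Z_a$ satisfies

$$|f(a^-)\cap{\uparrow}Z_a|>|f(a^+)\cap{\uparrow}Z_a|=:c_a,$$

counting with multiplicity. By (1.)–(3.) there is a $b\in[\mathbb N]^{r+2}$ with $Z_{b^-}\le_\forall Z_{b^+}$ and $c_{b^-}\le c_{b^+}$. For $Y=f(b^{-+})$ we get the contradiction

$$c_{b^+}<|Y\cap{\uparrow}Z_{b^+}|\le|Y\cap{\uparrow}Z_{b^-}|=c_{b^-}.\qquad∎$$

A *marked formula* is a pair $(\varphi,X)$, where $X$ is a set of gates. Write $(\psi,Y)\preceq(\varphi,X)$ if some folding $\pi$ of $\varphi$ onto $\psi$ has $X=\pi^{-1}(Y)$.

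**Lemma 4.** *For every $k$, the marked formulas of treedepth at most $k$ are well-quasi-ordered by $\preceq$.*

*Proof.* Give each marked formula an elimination tree with at most $k$ levels. Label each gate with its kind, whether it is marked, and whether it is the output. Also record, for each level above the gate, the coloured arcs to and from its ancestor on that level. There are finitely many labels.

Order labelled trees recursively: $t\preceq t'$ if the root labels agree and the multisets of immediate subtrees are related by $\preceq$. By Lemma 3 and induction on the height, trees of bounded height are $r$-good for every $r$.

If $t\preceq t'$, there is a label-preserving map $\pi\colon t'\to t$ that sends the root to the root and the children of each $v$ onto the children of $\pi(v)$. It preserves levels and ancestors, so the labels show that it preserves arcs.

Conversely, consider an arc from $\pi(g)$ to $u$. If $u$ is an ancestor of $\pi(g)$, then $u=\pi(v)$ for an ancestor $v$ of $g$. If $u$ is a descendant, then $u=\pi(v)$ for a descendant $v$ of $g$, by surjectivity on children. In both cases the labels give an arc of the same colour from $g$ to $v$. So $\pi$ is a folding, and it respects the marks. ∎

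**Corollary 5.** *For every $T$, each slice of $\text{CTL-SAT}(T)$ and of $\text{CTL-SAT}^{\downarrow}(T)$ is MSO-definable and decidable in linear time. Its yes-instances have witnessing models of bounded size.*

*Proof.* By Lemma 4, the slice has finitely many yes-instances $\psi_1,\dots,\psi_m$ such that each of its yes-instances folds onto one of them. By Lemma 2, every formula that folds onto $\psi_i$ is a yes-instance, with a model on the same worlds and transitions. Folding onto a fixed $\psi_i$ is MSO-definable: quantify over the preimage of each gate of $\psi_i$. Now apply Courcelle's theorem. ∎

For terminating models we can compute the sentences. We combine an MSO description of one transition, as in [20, 26], with the saturation method for well-structured systems [1].

**Lemma 6.** *For every $T$, $\text{CTL-SAT}^{\downarrow}(T)$ parameterized by treedepth is in FPT.*

*Proof.* We construct MSO formulas $\rho_h(X)$ stating that $X$ is the set of gates true at some world of height at most $h$ in some terminating structure. The formula $\rho_0(X)$ says that $X$ respects the Boolean gates and contains a temporal gate iff it contains that gate's last argument.

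For a temporal gate $g$, let $\mathrm{nx}(g)$ be its argument if its kind is AX or EX, and $g$ itself otherwise. For a world $w$, let $B(w)$ consist of the A-gates $g$ with $\mathrm{nx}(g)$ true at all successors and the E-gates $g$ with $\mathrm{nx}(g)$ true at some successor. The expansion laws of CTL determine all gates at $w$ from the propositions at $w$ and from $B(w)$. For example, $g=\mathrm A[\psi\,\mathrm U\,\xi]$ holds iff $\xi$ holds, or $\psi$ holds and $g\in B(w)$. Let the first-order formula $\mathrm{loc}(X,B)$ express these laws and the Boolean ones.

Relative to a set $B$, call a temporal gate a *constraint* if it is an A-gate in $B$ or an E-gate outside $B$. Call the other temporal gates *demands*. Put

$$\begin{aligned}
\mathrm{ok}(g,Y,B)&:=\ \mathrm{nx}(g)\in Y\leftrightarrow g\in B,\\
\mathrm{succ}_h(Y,B)&:=\ \rho_h(Y)\land\forall\text{ constraints }g\ \ \mathrm{ok}(g,Y,B),\\
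\rho_{h+1}(X)&:=\ \rho_h(X)\lor\exists B\,\big[\mathrm{loc}(X,B)\land\exists Y\,\mathrm{succ}_h(Y,B)\\
&\qquad\qquad\land\forall\text{ demands }g\ \exists Y\,(\mathrm{succ}_h(Y,B)\land\mathrm{ok}(g,Y,B))\big].
\end{aligned}$$

A world $w$ of height $h+1$ satisfies the second disjunct with $B=B(w)$. Conversely, suppose that this disjunct holds. Take the disjoint union of structures realizing the witnesses $Y$. Add a world $w$ with the propositions in $X$ and with the realizing worlds as successors. Then $B(w)$ agrees with $B$ on temporal gates, so $w$ realizes $X$.

Let $R_h$ be the set of marked formulas of treedepth at most $k$ that satisfy $\rho_h$. These sets increase with $h$ and are upward closed by Lemma 2. Suppose that there were an $e_h\in R_{h+1}\setminus R_h$ for every $h$. Lemma 4 gives $h<h'$ with $e_h\preceq e_{h'}$. Then $e_{h'}\in R_{h+1}\subseteq R_{h'}$, a contradiction.

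So $R_h=R_{h+1}$ for some $h$. Since $R_h$ determines $R_{h+1}$, the sequence is constant from there on. The equality $R_h=R_{h+1}$ is decidable by the second theorem of Courcelle, so a search computes such an $h$ from $k$. It remains to evaluate $\exists X\,(\rho_h(X)\land\text{output}\in X)$ on $\mathcal A_\varphi$. ∎

### A Long Tape in a Shallow Formula

We first slow down the descent (2), so that each member can be computed in space linear in its index. Such slowly descending sequences go back to Friedman; see [28].

**Lemma 7.** *For every $k\ge1$ there is a sequence $\omega_{k+1}>\alpha_1>\alpha_2>\cdots$ of length $\Lambda(k)\ge H(k)$ with $|\alpha_j|=O(j+k)$. Given $j$ and $k$, one can output $\alpha_j$, or report that $j>\Lambda(k)$, in space $O(j+k)$ and time polynomial in $j+k$.*

*Proof.* Let $b_i=(k+10)^{2^i}$. Since $k+i+1\le b_i$, induction shows that $|\beta_i|\le b_i$ in (2). For $0\le i\le H(k)$, let block $i$ list the $b_i^3$ ordinals

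$$\omega^3\cdot\beta_i+\omega^2\cdot a_2+\omega\cdot a_1+a_0\qquad(a_0,a_1,a_2<b_i)$$

in decreasing order. The concatenation of the blocks is strictly decreasing and lies below $\omega_{k+1}$.

A member of block $i$ has at most $4b_i+6b_i=10b_i$ edges. If $\alpha_j$ lies in block $i\ge1$, then $j>b_{i-1}^3\ge10b_i$. So $10b_i\le\max(j,10k+100)$ in all cases. To compute $\alpha_j$, subtract the block lengths from $j$ one after another, keeping only the current $\beta_i$ as a string of brackets. ∎

Fix a language $L\subseteq\{0,1\}^*$ in $\mathrm{DTIME}(2^{O(n)})$, a number $k\ge1$, and a word $x$ of length $n$ with $1\le n\le\Lambda(k)$. Let $t_j$ be the tree of $\alpha_j$.

**Sweeping machines.** A *sweeping machine* has a finite tape alphabet and a finite directed graph of states. Each state is existential or universal and carries an instruction, which is executed when the state is entered. A configuration consists of a state, a word $w$ of length $m\ge0$ and a head position $i\in\{0,\dots,m\}$. Initially $i=0$. The instructions are as follows.

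- $\mathsf{skip}$ does nothing. The start state carries it.
- $\mathsf{next}$ is enabled if $i<m$, and increases $i$.
- $\mathsf{wrap}$ is enabled if $i=m$, and sets $i=0$.
- $\mathsf{write}(a,b)$ is enabled if $i\ge1$ and $w_i=a$, and sets $w_i=b$.
- $\mathsf{down}_\ell$ and $\mathsf{up}_\ell$ are outputs, and change neither $w$ nor $i$.

An existential configuration accepts if some successor state is enabled and leads to an accepting configuration. A universal one accepts if this holds for every successor state.

A sweeping machine with $m$ cells can simulate a Turing machine with $O(m+1)$ tape squares. Split the squares into $m+1$ blocks, keep one in the state, and regard the blocks as a ring with a marked seam. Store the Turing head on a separate track. One sweep can rotate any chosen tracks by one block. Rotating the head track moves the head to the next block, and rotating the other tracks moves it to the previous one. Branching on $\mathsf{write}(a,a)$ reads a symbol, and branching on $\mathsf{next}$ and $\mathsf{wrap}$ detects the end, so determinism is preserved. Another $O(k)$ squares can be kept in the state, which multiplies the number of states by $2^{O(k)}$.

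For a tree $t$ with immediate subtrees $t^1,\dots,t^e$, define its depth-first traversal by

$$\mathrm{walk}_\ell(t)=\mathsf{down}_\ell\ \mathrm{walk}_{\ell+1}(t^1)\ \mathsf{up}_\ell\ \cdots\ \mathsf{down}_\ell\ \mathrm{walk}_{\ell+1}(t^e)\ \mathsf{up}_\ell .$$

The simulation provides two sweeping machines over an alphabet independent of $k$.

- The alternating machine $M_L$ accepts $L$ and has no outputs. We may assume that it begins with a complete sweep and, by means of a step counter, that all its computations are finite.
- The deterministic machine $D_k$, started on $j-1$ blank cells with $j\le\Lambda(k)$, outputs $\mathrm{walk}_0(t_j)$ and accepts. It exists by Lemma 7, has $2^{O(k)}$ states, and can be constructed in time $2^{O(k)}$. All its states except the final one are existential, and at most one successor is ever enabled.

**The audited program.** Let $P$ be the disjoint union of $M_L$ and $D_k$, with two changes. First, add an existential state $q_{\mathrm{aud}}$ with a new instruction $\mathsf{audit}$. Its only successor is the start state of $D_k$. Second, split every state $q$ that carries $\mathsf{next}$. A new state $q^\circ$ carries $\mathsf{skip}$ and inherits the type and the outgoing edges of $q$. The state $q$ keeps its instruction and its incoming edges, and becomes universal with successors $q^\circ$ and $q_{\mathrm{aud}}$.

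We run $P$ on the forest $t_1,\dots,t_n$ instead of a tape. The root of $t_j$ is called *cell $j$*. The *level* of a node is its distance from its cell. A *memory* gives each node a *content*. This consists of a mark, which is *fresh*, *open* or *used*. For a cell it also includes a tape symbol and a status, which is *todo*, *head*, *done* or *off*. The instructions act as follows, and anything not mentioned stays unchanged.

| Instruction | Rule for each node | Requirement on the new memory |
|---|---|---|
| $\mathsf{skip}$ | no change | |
| $\mathsf{next}$ | head becomes done; todo stays todo or becomes head | some cell is head |
| $\mathsf{wrap}$ | a todo cell blocks the step; head and done become todo | |
| $\mathsf{write}(a,b)$ | a head cell gets symbol $b$ if it holds $a$, and otherwise blocks the step | some cell is head |
| $\mathsf{down}_\ell$ | on level $\ell+1$, fresh stays fresh or becomes open | each open node on level $\ell$ has an open child |
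| $\mathsf{up}_\ell$ | on level $\ell+1$, open becomes used | |
| $\mathsf{audit}$ | head cells are marked open and all other nodes fresh; done cells become todo and blank, and all other cells become off | |

A *position* is a state of $P$ together with a memory. A *move* enters a successor state and changes the memory as that state's instruction permits. A set of positions is *closed* if each of its existential positions has a move into the set, and each of its universal positions has such a move for every successor state.

A memory *represents* $(w,i)$, where $|w|=m$, if cells $1,\dots,m$ spell $w$ and have the following statuses: cells below $i$ are done, cell $i$ is head (if $i\ge1$), cells $i+1,\dots,m$ are todo, and the rest are off. The *initial position* has the start state of $M_L$, represents $(x,0)$, and has only fresh marks.

On a memory representing $(w,i)$, the instructions $\mathsf{skip}$, $\mathsf{wrap}$ and $\mathsf{write}$ behave exactly as on the tape. The outputs change only marks. The instruction $\mathsf{next}$ is possible exactly when $i<m$, but the new set of head cells may be any nonempty subset of $\{i+1,\dots,m\}$. Call such a move *faithful* if this set is $\{i+1\}$.

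**Lemma 8.** *Suppose that a sequence of moves without $\mathsf{audit}$ outputs $\mathrm{walk}_\ell(t)$. Then $t$ embeds into the subtree at every node $v$ on level $\ell$ that was open at the start.*

*Proof.* Use induction on $t$. The node $v$ stays open throughout. After the $i$-th $\mathsf{down}_\ell$ it has an open child $u_i$, and $t^i$ embeds at $u_i$ by induction. The following $\mathsf{up}_\ell$ makes $u_i$ used for good. Hence the children $u_i$ are distinct. ∎

The next lemma is the core of the construction.

**Lemma 9.** *Let $S$ be closed. Every $\mathsf{next}$ move that starts from a memory representing some $(w,j-1)$ and ends in $S$ is faithful.*

*Proof.* Use strong induction on $j$. After the move, the done cells are $1,\dots,j-1$, and the head cells form a nonempty set $Y\subseteq\{j,\dots,|w|\}$. The new state is universal, so $S$ contains its successor with state $q_{\mathrm{aud}}$. There the cells of $Y$ are open, and the memory represents a blank tape of length $j-1$ with head position 0.

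Continue inside $S$, choosing $q^\circ$ after every $\mathsf{next}$. Each such $\mathsf{next}$ starts from a memory representing some $(w',j'-1)$ with $j'\le j-1$, so it is faithful by induction. The play therefore follows the unique computation of $D_k$ on $j-1$ blank cells. Since $S$ is closed, it reaches the end of that computation and outputs $\mathrm{walk}_0(t_j)$.

By Lemma 8, $t_j$ embeds into $t_y$ for every $y\in Y$. By (1) we have $\alpha_j\le\alpha_y$, and so $y\le j$. Thus $Y=\{j\}$. ∎

**Lemma 10.**

1. *If a closed set contains the initial position, then $x\in L$ and the set has at least $n$ elements.*
2. *If $x\in L$, there is a finite tree of moves from the initial position in which each existential position has a child and each universal position has a child for every successor state.*

*Proof.* (1.) Follow the moves provided by the closed set, always choosing $q^\circ$ after $\mathsf{next}$. By Lemma 9 they simulate $M_L$ exactly. As all computations of $M_L$ are finite, they form an accepting computation tree. Its first sweep visits $n$ different positions.

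(2.) Follow an accepting computation tree of $M_L$, making every $\mathsf{next}$ faithful. We show by induction on $j$ that the audit of a faithful move to cell $j$ can be completed by a finite tree. At its start only cell $j$ is open. Run $D_k$ faithfully. At each $\mathsf{down}_\ell$, open just the node of $t_j$ that the traversal enters. This meets all requirements. The audits arising during this run concern cells below $j$, so induction applies to them. ∎

**The formula.** Encode the state $\mathbf q$ in binary by $O(k)$ propositions. Encode the content $\mathbf c_v$ of each node $v$ by $O(1)$ propositions of its own. Angle brackets denote a condition on one of these codes, written in disjunctive normal form. Let $\iota$ be the conjunction, over all codes, of the conditions describing the initial position.

Let $C(q,v,a)$ be the set of contents that the instruction of $q$ allows $v$ to take when its content is $a$. This set is empty if $a$ blocks the step. Let $\chi$ be the conjunction of the following clauses:

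$$\begin{array}{lll}
\text{(a)}&\langle\mathbf q=q\rangle\to\mathrm{EX}\langle\mathbf q\text{ is a successor of }q\rangle&q\text{ existential},\\
\text{(b)}&\langle\mathbf q=q\rangle\to\mathrm{EX}\langle\mathbf q=q'\rangle&q\text{ universal, }q'\text{ a successor},\\
\text{(c)}&\langle\mathbf c_v=a\rangle\to\lnot\mathrm{EX}\big(\langle\mathbf q=q\rangle\land\lnot\langle\mathbf c_v\in C(q,v,a)\rangle\big)&\text{all }q,v,a,\\
\text{(d)}&\langle\mathbf q\text{ carries }\mathsf{next}\text{ or }\mathsf{write}\rangle\to\bigvee_{j}\langle\text{cell }j\text{ is head}\rangle,&\\
\text{(e)}&\langle\mathbf q\text{ carries }\mathsf{down}_\ell\rangle\land\langle v\text{ is open}\rangle\to\bigvee_{u\text{ child of }v}\langle u\text{ is open}\rangle&v\text{ on level }\ell.
\end{array}$$

A *premodel* is a finite directed graph with a valuation in which $\chi$ holds everywhere and $\iota$ holds somewhere. Its worlds may lack successors.

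The positions encoded in a premodel form a closed set. Indeed, (a) and (b) supply the successors, (c) gives them valid contents that obey the rules, and (d) and (e) enforce the requirements. Conversely, the tree of Lemma 10(2.) is a premodel with $\iota$ at its root.

It remains to express this in each strong fragment. Without AX we recognize steps by an alternating bit, a device also used in [20]. Take new propositions $p$ and $z$. Put $p_0=\lnot p$, $p_1=p$ and $\lambda_i=p_i\land\lnot z$. Let $G$ be the set of formulas $\gamma$ such that $\mathrm{EX}\gamma$ occurs in $\chi$. They are all propositional. Obtain $\chi^\Diamond$ by replacing each $\mathrm{EX}\gamma$ by $\Diamond\gamma$, and put

$$\varphi_{k,x}=\iota\land\lnot z\land\Phi,$$

where $\Diamond\gamma$ and $\Phi$ are given by the following table, with $i$ ranging over $\{0,1\}$.

| $T$ contains | $\Diamond\gamma$ | $\Phi$ |
|---|---|---|
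| AX, AG | $\mathrm{EX}(\lnot z\land\gamma)$ | $\mathrm{AG}(z\lor\chi^\Diamond)$ |
| EU | $\bigvee_i\big(\lambda_i\land\mathrm E[\lambda_i\,\mathrm U\,(\lambda_{1-i}\land\gamma)]\big)$ | $\lnot\mathrm E[\top\,\mathrm U\,\lnot(z\lor\chi^\Diamond)]$ |
| AU | $\bigvee_i\big(\lambda_i\land\lnot\mathrm A[\lambda_i\,\mathrm U\,(z\lor(\lambda_{1-i}\land\lnot\gamma))]\big)$ | $\mathrm A[(\chi^\Diamond\land\eta)\,\mathrm U\,z]$ |
| AF, AG | $\bigvee_i\big(\lambda_i\land\mathrm{EG}(\lambda_i\lor(p_{1-i}\land\gamma))\big)$ | $\mathrm{AG}((z\lor\chi^\Diamond)\land\eta\land\zeta)$ |

Here

$$\eta=\mathrm{AF}\lnot\lambda_0\land\mathrm{AF}\lnot\lambda_1,\qquad \zeta=\lnot\Diamond z\land\bigwedge_{i,\ \gamma\in G\cup\{z\}}\big(p_i\land\gamma\to\mathrm{EG}(p_i\land\gamma)\big).$$

We read EX as $\lnot\mathrm{AX}\lnot$ and EG as $\lnot\mathrm{AF}\lnot$. In the third row, $\mathrm{AF}\psi$ stands for $\mathrm A[\top\,\mathrm U\,\psi]$.

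**Lemma 11.** *If some premodel is a finite tree with $\iota$ at its root, then $\varphi_{k,x}$ has a terminating model. Every model of $\varphi_{k,x}$ yields a premodel on a subset of its worlds.*

*Proof.* Given the tree, make $p$ true at odd depths and $z$ false. Give every world one more successor: a sink with the same valuation, except that $z$ holds. The successors of an original world satisfying $\lambda_i$ are its children, which satisfy $\lambda_{1-i}$, and its sink, which satisfies $p_i\land z$. In each row, $\Diamond\gamma$ therefore holds there iff a child satisfies $\gamma$. In the last row the witnessing path continues into that child's sink. The formulas $\eta$ and $\zeta$ hold everywhere, and every path reaches a sink. So the root satisfies $\varphi_{k,x}$.

Conversely, let $\varphi_{k,x}$ hold at $w_0$. In the first row, write $w\leadsto w'$ if $w'$ is a successor of $w$ satisfying $\lnot z$. In the other rows, write $w\leadsto w'$ if, for some $i$, the world $w$ satisfies $\lambda_i$, the world $w'$ satisfies $\lambda_{1-i}$, and some path from $w$ to $w'$ satisfies $\lambda_i$ before $w'$.

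Every world that is $\leadsto$-reachable from $w_0$ is reached by a path on which $z$ is false throughout. It therefore satisfies $\chi^\Diamond$, and also $\eta$ where that occurs. It suffices to show that such a world $w$ satisfies $\Diamond\gamma$ iff some $\leadsto$-successor satisfies $\gamma$, for $\gamma\in G$. This is immediate in the first two rows.

In the last two rows, let $w$ satisfy $\lambda_i$. By $\eta$, every path from $w$ has a first world $w'$ violating $\lambda_i$. In the third row, the until fails on this path exactly if $w'$ satisfies $\lambda_{1-i}\land\gamma$, as required.

In the fourth row, $\zeta$ holds at all reachable worlds. If $w\leadsto w'$ and $w'$ satisfies $\gamma$, then $\zeta$ at $w'$ extends the connecting path to a witness for $\Diamond\gamma$. Conversely, on a witness for $\Diamond\gamma$, the first world $w'$ violating $\lambda_i$ satisfies $p_{1-i}\land\gamma$. If it satisfied $z$, then $\zeta$ at $w'$ would give $\Diamond z$ at $w$, contrary to $\zeta$. Hence $w\leadsto w'$. ∎

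**Theorem 12.** *Let $T$ be strong and $L\in\mathrm{DTIME}(2^{O(n)})$. Given $k\ge1$ and $x$ with $1\le|x|\le\Lambda(k)$, one can compute in time $(2^k|x|)^{O(1)}$ a formula $\varphi_{k,x}\in\mathrm{CTL}(T)$ of temporal depth two and treedepth $O(k)$. If $x\in L$, it has a terminating model. If $x\notin L$, it has no model. Every model has at least $|x|$ worlds.*

*Proof.* The statements about models follow from Lemmas 10 and 11. The temporal depth can be read off the table. The time bound holds because $P$ has $2^{O(k)}$ states and the forest has $O(n(n+k))$ nodes.

For the treedepth, join the trees $t_j$ under a new root $*$. The resulting tree has height at most $k+2$. Call the conjuncts of $\iota$, $\chi^\Diamond$, $\eta$ and $\zeta$ *clauses*. We assign some gates to nodes.

- The root $*$ owns the state propositions, $p$, $z$, the constantly many gates above the clauses, and the disjunction over $j$ in (d). These are $O(k)$ gates.
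- Every other node $v$ owns its content propositions and the disjunction over its children in (e). These are $O(1)$ gates.

Deleting all owned gates leaves pieces of the syntax tree, and these have height $O(1)$. Each piece is adjacent only to gates owned by $*$, by one node, and by that node's parent. The owners of two adjacent owned gates lie on one branch.

Replace each node by a path through the gates it owns. Attach each piece below the path of the deepest owner of its neighbours. The result is an elimination tree of height $O(k)$. ∎

### Lower Bounds and Independence

From now on $T$ is strong and $\Pi$ is either problem of Theorem 1. Theorem 12 is a reduction to both.

**Corollary 13.** *$\Pi$ is EXPTIME-hard on formulas $\varphi$ of temporal depth two and treedepth $O(H^{-1}(|\varphi|))$.*

*Proof.* Choose an EXPTIME-complete $L\in\mathrm{DTIME}(2^{O(n)})$. Given $x$, use Lemma 7 to find the least $k$ with $|x|\le\Lambda(k)$. Then $k\le H^{-1}(|x|)=O(\log|x|)$. So $\varphi_{k,x}$ is computed in polynomial time, and its length is at least $|x|$. ∎

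The following finite form of the time hierarchy argument also applies to machines designed for a single slice.

**Lemma 14.** *There is a constant $c$ such that the following holds whenever $k\ge1$ and $2^k+c\le n\le\Lambda(k)$. No Turing machine with a description of length at most $\sqrt n$ decides $\Pi$ within $2^{\sqrt n}$ steps on all formulas of length at most $n^c$ and treedepth at most $ck$.*

*Proof.* Fix a universal machine with polynomial overhead. Let $L$ consist of the words $x=1^{|d|}0\,d\,y$ such that $2^{|x|}$ steps of the universal machine show that the machine described by $d$ rejects $x$. Then $L\in\mathrm{DTIME}(2^{O(n)})$. Apply Theorem 12 to $L$. For sufficiently large $c$, the formulas $\varphi_{k,x}$ with $|x|=n$ obey the stated bounds on length and treedepth.

Suppose that a machine $M$ as in the statement exists. Let $d$ describe the machine that computes $\varphi_{k,x}$ from $x$ and runs $M$ on it. We have $k\le\log n$, and $n\ge c$ is large. Hence $2|d|<n$, and the simulation of $d$ on inputs of length $n$ takes $2^{O(\sqrt n)}<2^n$ steps. For the word $x=1^{|d|}0\,d\,0\cdots0$ of length $n$ we obtain

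$$x\in L\iff M\text{ rejects }\varphi_{k,x}\iff x\notin L.\qquad∎$$

**Corollary 15.** *The functions $f$, $|\theta_k|$ and $s$ in Theorem 1(3.) outgrow PA.*

*Proof.* Let $g$ be provably total. For large $k'$ put $k=\lfloor k'/c\rfloor$ and $n=H(k)$. By (F1), each provably total function of $k'$ is eventually below $n^{1/3}$. In particular Lemma 14 applies to $k$ and $n$.

If $f(k')\le g(k')$, the algorithm takes at most $n^{1/3}\cdot n^{cn^{1/3}}\le2^{\sqrt n}$ steps on the formulas of Lemma 14. This is impossible for large $k'$.

If $|\theta_{k'}|\le g(k')$, build $\theta_{k'}$ and $k'$ into Courcelle's algorithm. Both the description length and the constant in the polynomial running time are then bounded by provably total functions of $k'$. This again contradicts Lemma 14.

Finally, Theorem 12 with $L=\{0,1\}^*$ gives a constant $c'$ with $s(k')\ge H(\lfloor k'/c'\rfloor)$ for large $k'$. ∎

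All our complexity statements concern finite formulas, finite structures and Turing machines, so they are sentences of arithmetic.

**Lemma 16.** *PA proves: if every slice of $\Pi$ is in P, then $H$ is total.*

*Proof.* Read "$n\le\Lambda(k)$" as the decidable statement that the algorithm of Lemma 7 outputs $\alpha_n$. With this reading, the proofs of Lemmas 7–11, Theorem 12 and Lemma 14 are proofs in PA. They deal with finite objects and use only induction on natural numbers. Ordinals occur only as finite trees compared by their normal forms. We used that the sequence of the $\alpha_j$ decreases, but never that it ends.

Now argue in PA. Suppose that $H(k)$ is undefined, that is, $\beta_i>0$ for all $i$. Then all blocks exist, so $n\le\Lambda(k)$ holds for every $n$. A polynomial-time machine for slice $ck$ would contradict Lemma 14 for sufficiently large $n$. ∎

Membership in FPT implies in PA that all slices are in P. By (F2), it therefore implies PH. The converse follows the reflection argument of Paris and Harrington [25].

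**Lemma 17.** *For each $k$, PA proves that the $k$-th slice of $\Pi$ is in P. Moreover, $\mathrm{PA}+\mathrm{PH}$ proves that $\text{CTL-SAT}^{\downarrow}(T)$ is in FPT.*

*Proof.* For fixed $k$, the proof of Lemma 4 unfolds into $O(k)$ applications of Lemma 3, each with $r=O(k)$. Make all choices by taking least codes. Every map and colouring is then arithmetically definable from earlier ones, and Ramsey's theorem is needed only for finitely many fixed exponents. By (F3) this is a proof in $\mathrm{ACA}_0$. So is the deduction of Corollary 5 for this $k$. Conservativity gives the first claim.

Let $E(k)$ be the $\Sigma_1$ statement that the search in Lemma 6 halts on input $k$. The proof of that lemma derives $E(k)$ in $\mathrm{ACA}_0$ from Lemma 4 for $k$. The complete $\mathrm{ACA}_0$-proof of $E(k)$ arises by repeating fixed proof patterns $O(k)$ times. It is thus a primitive recursive function of $k$, and PA verifies that this function produces proofs. By (F3), PA proves that for every $k$ there is a PA-proof of $E(k)$.

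By (F2), $\mathrm{PA}+\mathrm{PH}$ proves the $\Sigma_1$-soundness of PA, and hence $\forall k\,E(k)$. The rest of Lemma 6 consists of an induction on $h$ and of Courcelle's constructions on finite tree automata. These are available in PA. So $\mathrm{PA}+\mathrm{PH}$ proves that the algorithm is correct and has a total computable parameter dependence. ∎

## 4 Conclusion

Bounded treedepth makes CTL satisfiability decidable in linear time. In every strong fragment, however, the cost in the parameter exceeds every bound that PA can prove total. This also measures the method of Lück, Meier and Schindler. For terminating models a computable family of MSO sentences exists, yet no such family is primitive recursive, or even provably total in PA.

Some limits of the results should be noted. For unrestricted models we proved the upper bound only slice by slice. Accordingly we obtained independence from PA for both semantics, but the equivalence with the Paris–Harrington theorem only for terminating models.

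Our lower bounds also leave out the fragments {AG}, {AF} and {AX, AF}, as well as linear temporal logic, although the folding argument applies to them. Our audits reuse their memory and run in separate branches, so they never have to return to the computation that called them. Whether the same growth can be forced along a single path remains open.
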